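\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Kop}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Debiasing an estimator from bounds on its bias and variance:\\
a sharp threshold under independent sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_n$ be an estimator of $\theta(P)$ computed from $n$ independent draws
from $P$. Suppose that its bias is $O(n^{-\beta})$ and its standard deviation
is $O(n^{-\gamma})$, $\gamma\le 1/2$, over all distributions on the sample
space, either uniformly or with constants controlled by a moment of $P$. No
smoothness and no coupling are assumed. We find the threshold
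$\beta^*(\gamma)$ for removing the bias. If $\beta>\beta^*(\gamma)$, a single
formula gives an exactly unbiased estimator with finite expected sample size
and, at every $P$ with enough moments, finite variance. It attains the
nonparametric information bound asymptotically. If $\beta<\beta^*(\gamma)$,
there are sequences whose limit has no such estimator and cannot be estimated
uniformly at the rate $n^{-1/2}$ by any method. The threshold is $1/2$ for
variance $O(1/n)$, it is $2/3$ for estimators that are merely bounded, and it
is below $1$ for any polynomial growth of the variance. Cost is measured in
draws from $P$, not in arithmetic. Examples include stochastic programs,
steady-state means and entropic transport.
\newline\textbf{Keywords and phrases: }Monte Carlo simulation, unbiased
estimation, random truncation, weak error, U-statistics, efficiency
\end{abstract}

\section{Introduction.}

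Suppose $\xi_1,\xi_2,\ldots$ are independent draws from a distribution $P$ on
a measurable space $\X$, and $T_n=T_n(\xi_1,\ldots,\xi_n)$ is a statistic whose
mean tends to $\theta(P)$. The draws may be runs of an expensive simulator or
field data. The statistic may be the value returned by an optimizer or the
state of a recursion driven by the draws, and it may use auxiliary random
numbers. Write $Pf=\int f\,dP$. We assume only that, for some $\beta>0$, some
$\gamma\le 1/2$ and some measurable $V:\X\to[1,\infty)$,
\begin{equation}
|E_PT_n-\theta(P)|\le n^{-\beta}PV,\qquad
\sd_P(T_n)\le n^{-\gamma}PV,\qquad |\theta(P)|\le PV \label{H}
\end{equation}
for all $n\ge1$ and \emph{all} $P$ with $PV<\infty$, discrete ones included. A
constant $V$ gives distribution-free bounds. We allow $\gamma\le0$, so $T_n$
need not be consistent.

McLeish (2011) proposed to remove the bias of a convergent sequence by
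truncating its telescoping series at random. He argued that this is possible
quite generally, and in his Heston example he chose the truncation from the
rate of the bias alone. Rhee and Glynn (2015) and Vihola (2018) make clear what
the method needs for finite variance and finite expected cost: the increments
must be small in \emph{mean square} relative to their cost. The increments
$T_{2n}-T_n$ typically fail this test even when $\gamma=1/2$. Asi et al.\
(2021), working at that borderline, reduce the bias to $\delta$ with variance
and cost of order $\log(1/\delta)$. Blanchet and Glynn (2015) and Blanchet,
Glynn and Pei (2019) obtain exact unbiasedness by splitting the sample and
cancelling the linear term in a Taylor expansion. Recent work, such as
\cite{curv} on functions of a Bernoulli parameter and Chang and Kuchibhotla
(2026) on bias reduction in Banach spaces, also starts from regularity of
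$\theta$.

The purpose of this paper is to decide when the bounds (\ref{H}) suffice by
themselves. The answer is governed by
\begin{equation}
\beta^*(\gamma)=\max_{k=2,3,\ldots}\ \min\Big\{\frac{k-2\gamma}{2(k-1)},\
1-\frac1k\Big\}. \label{threshold}
\end{equation}
Above this threshold every sequence satisfying (\ref{H}) can be debiased with
finite expected sample size, and with finite variance whenever $V$ has enough
moments. Asymptotically this costs nothing in mean squared error per draw
(Theorem \ref{main}). Below the threshold there are sequences for which every
method fails (Theorem \ref{converse}). We do not settle the case of equality.

\begin{center}
\begin{tabular}{||l|c|c|c|c||}\hline\hline
$\gamma$ & $1/2$ & $[1/6,1/2]$ & $[0,1/6]$ & negative\\\hline
$\beta^*(\gamma)$ & $1/2$ & $3/4-\gamma/2$ & $2/3$ & in $(2/3,1)$\\\hline\hline
\end{tabular}

\smallskip
Table 1: The threshold for the bias exponent
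\end{center}

In particular, under (\ref{H}) a bias of order $1/n$ is enough whatever the
value of $\gamma$. The reason is that a statistic whose mean is small under
every distribution has small low-order Hoeffding components (Theorem
\ref{ineq}). Averaging over subsamples suppresses the remaining components. A
bound on the bias thus becomes a bound in mean square.

Averaging over subsamples goes back to Halmos (1946) and Hoeffding (1948), and
is known as subagging (B\"uhlmann and Yu, 2002). Derumigny and Schmidt-Hieber
(2023) deduce \emph{lower} bounds on variance from bounds on bias, whereas we
need upper bounds. Our proofs use the second moment method for mixtures
(Ingster and Suslina, 2003), its version for spiked tensors (Montanari,
Reichman and Zeitouni, 2017), and collision estimates of $\ell^2$ norms (Chan
et al., 2014). To our knowledge the inequality of Theorem \ref{ineq} and the
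threshold (\ref{threshold}) are new.

\section{The resampled sequence and its variance}

Put
\begin{equation}
\kappa=\max_{k=2,3,\ldots}\ \frac{\min\{2(\beta-\gamma)_+,\ k-2\}}{k}.
\label{kappa}
\end{equation}
Solving for $\beta$ at each $k$ shows that $\beta-\beta^*(\gamma)$ has the same
sign as $2\beta-1-\kappa$.

We first clip $T_n$ to $[-n^B,n^B]$, where $B=\beta+2|\gamma|$. This does not
increase the variance, and it changes the mean by at most
$n^{-B}ET_n^2\le5n^{-\beta}(PV)^2$. So (\ref{H}) still holds with $6V^2$ in
place of $V$. We keep the names $T_n$ and $V$.

For a statistic $F$ of $n$ arguments and $m\ge n$, let $U_m[F]$ be the average
of $F(\xi_{i_1},\ldots,\xi_{i_n})$ over all $n$-tuples of distinct indices in
$\{1,\ldots,m\}$, and over any auxiliary random numbers. When
$\beta>\beta^*(\gamma)$ we can choose
\[
1+\kappa<a<c<2\beta .
\]
Set $m_j=\lceil2^{aj}\rceil$ and
\[
\nabla X_j=U_{m_j}[T_{2^j}]-U_{m_j}[T_{2^{j-1}}],\qquad j\ge1 .
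\]
For an integer $s\ge0$ let $\bar m=\lceil2^{cs}\rceil$. Let $N$ be independent
of the draws, with the shifted geometric distribution
$Q_j=\Pr(N\ge j)=2^{-c(j-s)}$, $j\ge s$. McLeish's estimator for these
increments is
\begin{equation}
Y_s=U_{\bar m}[T_{2^s}]+\sum_{j=s+1}^{N}\frac{\nabla X_j}{Q_j}. \label{Y}
\end{equation}
It uses $S=\max(\bar m,m_N)$ draws, a number fixed before sampling starts.

\begin{theorem}\label{main}
Assume (\ref{H}) with $\beta>\beta^*(\gamma)$. There are constants $q$ and $C$,
depending only on $\beta,\gamma,a,c$, such that the following hold whenever
$PV^q<\infty$.

(i) For every $s\ge0$,
\[
E_PY_s=\theta(P),\qquad ES\le C2^{cs},\qquad \var_P(Y_s)\le C2^{-cs}PV^q .
\]

(ii) There is a centred $\psi\in L^2(P)$ such that
$\frac{d}{dt}\theta((1+tu)P)|_{t=0}=P(\psi u)$ for every bounded centred $u$.
As $s\to\infty$, $\sqrt{ES}\,(Y_s-\theta(P))$ converges in distribution to
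$\mathcal N(0,P\psi^2)$, and
\[
ES\cdot\var_P(Y_s)\longrightarrow P\psi^2\le\liminf_{n\to\infty}n\var_P(T_n).
\]
\end{theorem}

Thus $\psi$ is the efficient influence function and $P\psi^2$ is the
nonparametric information bound (van der Vaart, 1998, Chapter 25). The
differentiability of $\theta$ is part of the conclusion. Independent
replications of $Y_s$ give a standard error in the usual way.

\begin{theorem}\label{converse}
Let $\gamma\le1/2$ and $0<\beta<\beta^*(\gamma)$. There are a countable space
$\X$, a number $\alpha<1/2$, and $\theta,T_n$ satisfying (\ref{H}) with
constant $V$, and with $|T_n|\le1$ if $\gamma\ge0$, such that:

(i) for infinitely many $m$, every estimator based on $m$ draws has, under some
$P$, an error of at least $m^{-\alpha}$ with probability at least $1/4$;

(ii) no estimator, with any stopping rule and any randomization, is unbiased
with finite variance and finite expected sample size at every $P$.
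\end{theorem}

We prove Theorem \ref{main} in this section and Theorem \ref{converse} in
Example \ref{hard}.

\bigskip\noindent\textbf{Statistics whose mean is always small.}

For a symmetric $F$ on $\X^n$, the Hoeffding components under $P$ are
\[
h_k(x_1,\ldots,x_k)=\int F\,d\big\{(\delta_{x_1}-P)\otimes\cdots\otimes
(\delta_{x_k}-P)\otimes P^{\otimes(n-k)}\big\}.
\]
We write $\|\cdot\|$ for $L^2$ norms. Hoeffding's decomposition states that
\begin{equation}
U_m[F]=E_PF+\sum_{k=1}^n\binom nkU_m[h_k],\qquad
\|U_m[h_k]\|^2=\binom mk^{-1}\|h_k\|^2, \label{hoeff}
\end{equation}
and that the terms of the sum are orthogonal.

\begin{theorem}\label{ineq}
Let $F$ be symmetric on $\X^n$. Suppose that $|F|\le n^Ab$ and that
$|E_PF|\le b$ for every $P$. Then for every $P$ and $\eps>0$,
\[
\|h_1\|\le Cn^{\eps-1/2}b,\qquad \|h_k\|\le Cn^{\eps-1}b\quad(2\le k\le n),
\]
where $C$ depends only on $A$, $\eps$ and the order of the component.
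\end{theorem}

Each component will be detected as a coefficient of a polynomial, by means of
the following elementary fact.

\begin{lemma}\label{interp}
Let $\Phi$ be a polynomial with $|\Phi|\le H$ on the complex disc $|t|\le r$
and $|\Phi|\le b$ on the real interval $[\delta r,r]$. If $J\delta\le1/2$ and
$l<J$, the coefficient of $t^l$ has modulus at most
$C_J(b+H\delta^J)(\delta r)^{-l}$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, the Taylor polynomial of degree $J-1$ differs from
$\Phi$ by at most $2H(J\delta)^J$ at the points $i\delta r$, $1\le i\le J$.
Recover its coefficients from these values by inverting a fixed Vandermonde
matrix.
\end{proof}

We always have $H/b\le n^{O(1)}$. We take $\delta=n^{-\eps}$ and $J$ a large
constant, so that the term $H\delta^J$ may be dropped.

\begin{proof}[Proof of Theorem \ref{ineq}]
We may take $b=1$ and $n$ large. Write $x\prec y$ if $x\le C_\eps n^\eps y$ for
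every $\eps>0$, with constants as in the statement. Call a quantity
\emph{negligible} if it is $O(n^{-l})$ for every $l$. For a complex measure
$\mu$ put $g(\mu)=\int F\,d\mu^{\otimes n}$. If $\mu$ is positive, with total
mass $|\mu|$, then $|g(\mu)|\le|\mu|^n$.

\smallskip\emph{Step 1: fixing an argument.}
Let $F_x=F(x,\cdot)$. The polynomial $g(P+t\delta_x/n)$ is bounded by $en^A$ on
the unit disc and by $e$ on $[0,1]$. Its linear coefficient is $E_PF_x$. Lemma
\ref{interp} gives
\[
\sup_{x,P}|E_PF_x|\prec1 .
\]
So $F_x$ satisfies the hypotheses of the theorem with some $b\prec1$. Moreover,
with superscripts indicating the statistic and $h_0$ denoting the mean,
\begin{equation}
h_k^F(x,\cdot)=h_{k-1}^{F_x}-\int h_{k-1}^{F_{x'}}\,P(dx'). \label{pin}
\end{equation}
Hence $\|h_k\|_\infty\prec1$ for each $k$. Also, once a bound on $\|h_{k-1}\|$
is proved, the same bound holds for $\sup_x\|h_k(x,\cdot)\|$, and therefore for
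$\|h_k\|$. It remains to treat $k=1$ and $k=2$.

\smallskip\emph{Step 2: the first component.}
Suppose $\|h_1\|>0$ and let $u=h_1/\max(\sqrt n\|h_1\|,\|h_1\|_\infty)$. Then
$|u|\le1$, $Pu=0$ and $nPu^2\le1$. The polynomial $g((1+tu)P)$ is bounded by
$1$ on $[0,1]$. On the unit disc it is bounded by
$n^A(1+|t|^2Pu^2)^{n/2}\le2n^A$, by the Cauchy--Schwarz inequality. Its linear
coefficient is $nP(uh_1)$. Therefore $n\|h_1\|^2\prec\sqrt n\|h_1\|+1$, which
gives $\|h_1\|\prec n^{-1/2}$.

\smallskip\emph{Step 3: a test kernel for the second component.}
Reweighting $P$ in one direction detects only the operator norm of $h=h_2$. To
detect its $L^2$ norm we shall replace half of $P$ by about $n^2$ random atoms
and reweight in a random direction.

The number $\|h\|^2$ is the integral against $P^{\otimes(2n+2)}$ of a function
bounded by $16n^{2A}$. If $P$ is replaced by the empirical distribution of
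$n_1$ draws, its expectation differs from the original value by at most
$32n^{2A}(2n+2)^2/n_1$. Taking $n_1$ to be a large power of $n$, we may assume
that $\X$ is the support of $P$ and has $n^{O(1)}$ points.

Suppose $h\ne0$ and put
\[
\eta=\max\Big\{\|h\|,\ n^{-1/2}\sup_y\|h(\cdot,y)\|,\ n^{-1}\|h\|_\infty\Big\},
\qquad w(y)=1+\frac{\|h(\cdot,y)\|^2}{\eta^2}.
\]
Then $1\le w\le2n$ and $Pw\le2$. Steps 1 and 2 give $\eta\prec\|h\|+1/n$. Let
$K_0(x,y)=\eta^{-1}h(x,y)I(w(x)\le w(y))$, and let $K$ be $K_0$ centred under
$P$, first in $x$ and then in $y$. We claim that
\begin{equation}
|K|\le4n,\qquad \int K(x,y)^2P(dx)\le Cw(y),\qquad
\int\frac{K(x,y)^2}{w(y)}P(dy)\le C. \label{K}
\end{equation}
The first bound is clear. The other two hold for $K_0$ with $C=1$, the last
because $w(y)\ge w(x)$ where $K_0\ne0$. Centring in $x$ preserves them up to a
constant, by Jensen's inequality. Centring in $y$ then subtracts a function of
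$x$ that is bounded by a constant, by the last bound and $Pw\le2$. Since
$w\ge1$, this proves (\ref{K}).

As $h$ is symmetric and centred in each variable,
$\langle K,h\rangle=\langle K_0,h\rangle\ge\|h\|^2/(2\eta)$. It is thus enough
to prove
\begin{equation}
\langle K,h\rangle\prec1/n. \label{goal}
\end{equation}

\smallskip\emph{Step 4: random atoms.}
For $0<\lambda\le1$ let $\omega(y)=\lambda w(y)/n^2$. Let $y_1,\ldots,y_\ell$
be the points, with repetitions, of a Poisson process of intensity
$P(dy)/\omega(y)$. Put
\[
\omega_i=\omega(y_i),\qquad R=\sum_i\omega_i\delta_{y_i},\qquad\mu=(P+R)/2 .
\]
Since $\omega\le2/n$ and $P\omega\le2/n^2$,
\begin{equation}
Ee^{t(|R|-1)}=\exp\int\frac{e^{t\omega}-1-t\omega}{\omega}\,dP\le C
\qquad(-2n\le t\le2n). \label{mass}
\end{equation}
In particular $E|\mu|^{2n}\le C$. Define
\[
F_\mu(x,y)=\int F(x,y,\cdot)\,d\mu^{\otimes(n-2)},\qquad
Z=\iint K(x,y)F_\mu(x,y)\,P(dx)R(dy),
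\]
and $\Psi(\lambda)=EZ$. Note that $|Z|\le8n^{A+1}|\mu|^{n-1}$.

The masses $R(\{y\})$ are independent, with $l$-th cumulant
$P(\{y\})\omega(y)^{l-1}$. Their mixed moments are therefore polynomials in
$\lambda$ with non-negative coefficients, whose constant terms are the
corresponding products of the $P(\{y\})$. So $\Psi$ is a polynomial. By
(\ref{mass}) at $\lambda=1$, it is bounded by $Cn^{A+1}$ on the complex unit
disc. Since $K$ is centred in both variables, $\Psi(0)=\langle K,h\rangle$.

Fix $0<\eps<1$ and put $\Lambda=n^\eps$. We shall prove
\begin{equation}
|\Psi(\lambda)|\prec\Lambda^6/n\qquad(1/\Lambda\le\lambda\le1). \label{psi}
\end{equation}
Lemma \ref{interp} with $l=0$ then gives (\ref{goal}), because $\eps$ is
arbitrary.

Outside an event of negligible probability,
\begin{equation}
\tfrac12\le|R|\le2,\quad \ell\le n^4,\quad \sum_i\omega_iw(y_i)\le\Lambda,\quad
\max_x\sum_iK(x,y_i)^2\le\Lambda^2n^2. \label{good}
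\end{equation}
The first statement follows from (\ref{mass}). For the others, a Poisson sum
with terms in $[0,1]$ exceeds twice its mean by $L$ with probability at most
$e^{-L}$. The three sums have means at most $\Lambda n^2$, $2$ and
$C\Lambda n^2$, and terms at most $1$, $4$ and $16n^2$. There are only
$n^{O(1)}$ values of $x$. By the Cauchy--Schwarz inequality the exceptional
event makes a negligible contribution to $EZ$.

\smallskip\emph{Step 5: random weights.}
Condition on atoms satisfying (\ref{good}). Let $L^2(R)$ denote
$\mathbb R^\ell$ with weights $\omega_i$, and define
$\Kop:L^2(R)\to L^2(P)$ by $(\Kop u)(x)=\sum_iK(x,y_i)u_i\omega_i$. Put
\[
|\Kop|=(\Kop^*\Kop)^{1/2},\qquad \Gamma=\operatorname{diag}(n\omega_i),\qquad
\Sigma=|\Kop|+\Gamma .
\]
Let $u$ be a centred Gaussian element of $L^2(R)$ with covariance operator
$\Sigma$, and let $v=\Kop\Sigma^{-1}u$. Then $Pv=0$ and
$E[v(x)u_i]=K(x,y_i)$.

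We need bounds both on the covariance operators and on the individual
variances. By (\ref{K}) and (\ref{good}), $\Kop$ and $\Gamma$ have
Hilbert--Schmidt norm at most $C\sqrt\Lambda$, and hence so does $\Sigma$. The
covariance of $v$ is $\Kop\Sigma^{-1}\Kop^*$. It obeys the same bound, by the
polar decomposition and the inequality
$0\le|\Kop|\Sigma^{-1}|\Kop|\le|\Kop|$. Next,
$\langle|\Kop|e,e\rangle\le\|\Kop e\|$ for a unit vector $e$, and
$\Sigma^{-1}\le\Gamma^{-1}$. Hence
\[
Eu_i^2\le\frac{\|K(\cdot,y_i)\|}{\sqrt{\omega_i}}+n\le C\Lambda n,\qquad
Ev(x)^2\le\frac1n\sum_iK(x,y_i)^2\le\Lambda^2n .
\]
Let $\bar u=u-|R|^{-1}\sum_i\omega_iu_i$. It satisfies the same bounds as $u$,
up to a constant. The event $G$ that all $|\bar u_i|$ and $|v(x)|$ are at most
$\Lambda^2\sqrt n$ therefore fails with negligible probability.

Regard $\mu$ as a measure on the disjoint union of $\X$, with weights $P/2$,
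and $\{1,\ldots,\ell\}$, with weights $\omega_i/2$. Write
$\bar\mu=\mu/|\mu|$. Let $f_\pm$ equal $v$ on the first part and $\pm\bar u$ on
the second, so that $\mu f_\pm=0$. Define
\[
\Phi_\pm(t)=E\big[g\big((1+tf_\pm/\sqrt n)\mu\big);\,G\big].
\]
For $0\le t\le\Lambda^{-2}$ the measure inside is positive with mass $|\mu|$,
so $|\Phi_\pm(t)|\le|\mu|^n$. For complex $|t|\le\Lambda^{-2}$, use the
Cauchy--Schwarz inequality in $L^2(\bar\mu^{\otimes n})$. With primes denoting
an independent copy,
\begin{align*}
|\Phi_\pm(t)|^2&\le n^{2A}|\mu|^{2n}\,
E\Big[\Big(1+\frac{|t|^2}{n}\langle f_\pm,f'_\pm\rangle_{\bar\mu}\Big)^n;\,
G\cap G'\Big]\\
&\le n^{2A}|\mu|^{2n}\,E\exp\big\{|t|^2\big(|\langle v,v'\rangle_P|+
|\langle\bar u,\bar u'\rangle_R|\big)\big\}\le Cn^{2A}|\mu|^{2n}.
\end{align*}
For the last step, a centred Gaussian vector $v$ with covariance eigenvalues
$\nu_i$ has $Ee^{z\langle v,v'\rangle}=\prod_i(1-z^2\nu_i^2)^{-1/2}$. This is
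bounded when $z^2\sum_i\nu_i^2\le1/2$, as the Hilbert--Schmidt bounds ensure.
The two inner products are separated by the Cauchy--Schwarz inequality.

By Lemma \ref{interp}, the coefficient of $t^2$ in $\Phi_+-\Phi_-$ has modulus
at most $C\Lambda^6|\mu|^n$. Removing the restriction to $G$ changes this
coefficient by a negligible multiple of $|\mu|^n$. Without the restriction it
equals
\[
\frac{n-1}{2}\sum_{x,i}F_\mu(x,y_i)\,E[v(x)\bar u_i]\,P(\{x\})\,\omega_i
=\frac{n-1}{2}(Z-Z'),
\]
where
\[
Z'=\frac1{|R|}\iint F_\mu(x,y)\,(\Kop1)(x)\,P(dx)R(dy).
\]
The function $\Kop1$ is centred under $P$, and $P\le3\bar\mu$. Step 2, applied
to $F_y$ under $\bar\mu$, therefore gives
$|Z'|\prec|\mu|^nn^{-1/2}\|\Kop1\|$. We conclude that
\[
|Z|\prec|\mu|^n\big(\Lambda^6/n+n^{-1/2}\|\Kop1\|\big).
\]
Finally, $K$ is centred in $y$, so averaging over the atoms gives
\[
E\|\Kop1\|^2=\iint K(x,y)^2\omega(y)\,P(dx)P(dy)\le CP(w\omega)\le C/n .
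\]
With $E|\mu|^{2n}\le C$ this proves (\ref{psi}), and hence the theorem.
\end{proof}

\bigskip\noindent\textbf{From the bias to the mean square.}

\begin{lemma}\label{increments}
Assume (\ref{H}), with $T_n$ clipped as above. Let $a>1+\kappa$ and
$\beta'<\beta$. There are $q$ and $C$, depending only on
$\beta,\gamma,a,\beta'$, such that for $n/2\le n'\le n$ and
$m=\lceil n^a\rceil$,
\[
E_P\big(U_m[T_n]-U_m[T_{n'}]\big)^2\le Cn^{-2\beta'}PV^q .
\]
\end{lemma}

\begin{proof}
The difference is $U_m[F]$, where $F$ is the symmetrization of $T_n-T_{n'}$,
and $|F|\le2n^B$. Let $\eps=(\beta-\beta')/2$ and $\X_n=\{V\le n^\eps\}$. Under
every distribution on $\X_n$ we have $|EF|\le b=Cn^{\eps-\beta}$ and
$\sd(F)\le Cbn^{\beta-\gamma}$.

Under such a distribution let $v_k=\binom nk\|h_k\|^2$, so that
$\sum_kv_k=\var(F)$. Theorem \ref{ineq} on $\X_n$ gives
$v_1\le Cn^{2\eps}b^2$. Together with the variance bound it gives, for $k\ge2$,
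\[
v_k\le C_kn^{2\eps}b^2\,n^{\min\{2(\beta-\gamma),\,k-2\}}
\le C_kn^{2\eps}b^2\,n^{k\kappa}.
\]
By (\ref{hoeff}),
\[
EU_m[F]^2\le b^2+\sum_kv_k(n/m)^k\le b^2+\sum_kv_kn^{-(a-1)k}.
\]
Choose $k_0\ge1$ with $(a-1)k_0\ge2(\beta-\gamma)$. Use the bounds on $v_k$ for
$k\le k_0$, and the bound on $\var(F)$ for the rest. The total is at most
$Cn^{2\eps}b^2\le Cn^{-2\beta'}$.

For general $P$, apply this bound conditionally on all $m$ draws lying in
$\X_n$. The complementary event contributes at most
$4n^{2B}mn^{-q\eps}PV^q$, which is small enough when $q$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\beta'$ with $c<2\beta'<2\beta$. Let $C_P$ denote constant multiples of
$(PV^q)^{1/2}$, and put $\nabla X_0=U_1[T_1]$. By Lemma \ref{increments},
$\|\nabla X_j\|\le C_P2^{-\beta'j}$. Hence
\[
\sum_{j>s}\Big\|\nabla X_j\frac{I(j\le N)}{Q_j}\Big\|
=\sum_{j>s}\frac{\|\nabla X_j\|}{\sqrt{Q_j}}\le C_P2^{-\beta's}
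=o(\bar m^{-1/2}).
\]
We may therefore take expectations term by term in (\ref{Y}), and the sum
telescopes to $\theta(P)$. Also
\[
\bar m\le ES\le\bar m+\sum_{j>s}Q_jm_j\le\bar m+C2^{as}=\bar m(1+o(1)).
\]

Let $\psi_n$ be $n$ times the first Hoeffding component of the symmetrized
$T_n$. The linear term of $U_m[T_n]$ in (\ref{hoeff}) is
$m^{-1}\sum_{i\le m}\psi_n(\xi_i)$. So Lemma \ref{increments} gives
$\|\psi_n-\psi_{n'}\|\le C_Pn^{a/2-\beta'}$ for $n/2\le n'\le n$. It follows
that $\|\psi_n\|\le C_P$ and that $\psi_n$ converges in $L^2(P)$ to some
$\psi$. From (\ref{hoeff}) with $m=n$ we have $\|\psi_n\|^2\le n\var(T_n)$.
This gives the last inequality in (ii), also for the unclipped $T_n$.

Now write $U_{\bar m}[T_{2^s}]$ as a telescoping sum over $0\le j\le s$.
Increasing the sample from $m_j$ to $\bar m$ multiplies the variance of the
$k$-th term in (\ref{hoeff}) by at most $(m_j/\bar m)^k$. So the terms of order
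two and higher have total norm at most
\[
\sum_{j\le s}\frac{m_j}{\bar m}\|\nabla X_j\|
\le\frac{\sqrt{m_s}}{\bar m}\sum_{j\ge0}\sqrt{m_j}\,\|\nabla X_j\|
\le C_P\frac{\sqrt{m_s}}{\bar m}=o(\bar m^{-1/2}).
\]
These bounds prove (i). The bias of $T_{2^s}$ is also $o(\bar m^{-1/2})$, so
\[
\sqrt{\bar m}\,(Y_s-\theta(P))-\frac1{\sqrt{\bar m}}\sum_{i\le\bar m}\psi(\xi_i)
\longrightarrow0\quad\text{in }L^2 .
\]
This gives both limits in (ii).

Lastly let $P_t=(1+tu)P$ with $|t|\,\|u\|_\infty\le1/2$. Then
$\frac{d}{dt}E_{P_t}T_n=P(\psi_{n,t}u)$, where $\psi_{n,t}$ is $\psi_n$
computed under $P_t$. Since $P/2\le P_t\le2P$, the bound on
$\|\psi_n-\psi_{n'}\|$ shows that these derivatives converge uniformly in $t$.
Thus $\theta(P_t)$ has derivative $P(\psi u)$ at $0$.
\end{proof}

\noindent\textbf{Note:} The complete averages in (\ref{Y}) need not be
computed. At level $j\ge s$, average the statistic or difference concerned over
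$\lceil2^{2(\beta-\gamma)j}\rceil$ independently chosen subsamples. This
preserves the mean and adds a variance of at most $C_P^22^{-2\beta j}$, so
Theorem \ref{main} is unchanged. If $\gamma>0$ we may take
$c>2(\beta-\gamma)$, and the expected number of calls to the estimators is then
finite.

If a call to $T_n$ is charged $n$ units of work, however, the expected work is
infinite. A method that sees the estimators only through calls cannot in
general have finite expected work and a uniformly bounded second moment. To see
this, let $T_n$ ignore the draws and return a normal variable with variance
$1/n$. Compare the case where all means are $0$ with the case where the mean is
$0$ for $n\le l$ and $l^{-\beta}$ for $n>l$. Both satisfy (\ref{H}). If the
expected work is finite in the first case, the Kullback--Leibler divergence
between the laws of the two runs is $o(l^{-2\beta})$. Their Hellinger distance
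is then $o(l^{-\beta})$, and so is the difference of the means of outputs with
bounded second moments. Unbiasedness requires a difference of $l^{-\beta}$.

\section{Examples}

\begin{example}
The optimal value of a stochastic program
\end{example}

Let $L(w,x)\in[0,1]$ be a loss and $\theta(P)=\inf_wPL(w,\cdot)$. Suppose some
algorithm uses $n$ draws to return a feasible $w$ whose expected excess loss is
at most $Cn^{-\beta}$ for every $P$, where $\beta\le1$. Let $T_n$ run the
algorithm on half of the sample and report the average loss on the other half.
Its bias is the expected excess loss. Its variance is $O(n^{-\beta})$, because
the excess loss lies in $[0,1]$. So $\gamma=\beta/2$, and Table 1 shows that
Theorem \ref{main} applies whenever $\beta>3/5$.

Neither differentiability of the loss nor uniqueness of the minimizer is
needed. For bounded losses that are Lipschitz and strongly convex on a convex
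subset of a Hilbert space, empirical minimization has $\beta=1$ (Shalev-Shwartz
et al., 2010). The bounds of Theorem \ref{main} are then independent of the
dimension.

\begin{example}
A steady-state mean from input data
\end{example}

Let $S_n=\varphi(S_{n-1},\xi_n)$ with $S_0$ fixed, let $f$ be bounded, and
suppose that $|E_Pf(S_n)-\theta(P)|\le n^{-\beta}PV$ for all $P$, with
$\beta>2/3$. Taking $T_n=f(S_n)$ and $\gamma=0$ gives an unbiased estimator of
$\theta(P)$ from a finite expected number of inputs. Its variance is finite
when $V$ has enough moments. The constructions of Glynn and Rhee (2014) use a
contraction or a coupling of the chain, and they also control the running time.
Here nothing is assumed about how two trajectories are related, and the
recursion is simply rerun on rearrangements of the same inputs.

A stability condition may restrict the bounds to those $P$ with $Pu\in O$,
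where $u$ is a bounded vector-valued function and $O$ is open. Take a smooth
$\chi$ with compact support in $O$, and multiply $T_n$ by $\chi(\bar u_n)$,
where $\bar u_n$ is the mean of $u$ over $n$ further draws. The new factor has
bias and variance $O(1/n)$. When $Pu\notin O$ it vanishes except with
exponentially small probability. So the product satisfies (\ref{H}) for
$\theta(P)\chi(Pu)$, with exponent $\min(\beta,1)$ and a constant multiple of
$V$. We obtain an unbiased estimator of $\theta(P)$ wherever $\chi(Pu)=1$.

\begin{example}
Entropic optimal transport
\end{example}

Let each draw be a pair of points in a Euclidean ball. Let $\theta(P)$ be the
entropically regularized quadratic transport cost between the two marginals.
Compute the plug-in estimate from the first coordinates of one half of the
sample and the second coordinates of the other half. This estimate is bounded.
Rigollet and Stromme (2025) show that its bias is $O(1/n)$, with a constant
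depending only on the radius and the regularization. Theorem \ref{main}, with
$\beta=1$ and $\gamma=0$, gives an exactly unbiased and asymptotically
efficient estimator. Its variance and expected sample size are bounded
independently of the dimension.

\begin{example}\label{hard}
A sequence that cannot be debiased
\end{example}

We now prove Theorem \ref{converse}. The target will be a sum of terms, each
depending on $P$ through its own finite block of $\X$. We first construct one
block.

Fix $k\ge3$ and $0<\mu\le2$. For large $n$ put
\[
M=\lfloor n^\mu\rfloor,\qquad \rho^2=\frac1{n\sqrt M},\qquad
b_n=\sqrt M\rho^k=n^{-k/2}M^{-(k-2)/4},\qquad L=\lceil\log^2n\rceil .
\]
The block is $\{1,\ldots,M\}\times\{+,-\}$. Represent a draw $(i,\pm)$ by the
vector $\pm e_i\in\mathbb R^M$, and a draw outside the block by $0$. Let $z$ be
the mean of this vector, and let $p_i=P(i,+)+P(i,-)$. Let $W$ be a $k$-linear
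form on $\mathbb R^M$ with entries $\pm1$ such that
\begin{equation}
|W(x_1,\ldots,x_k)|\le C_k\sqrt M\,\|x_1\|\cdots\|x_k\|. \label{inj}
\end{equation}
Independent fair signs satisfy (\ref{inj}) with probability tending to one, by
Hoeffding's inequality and a union bound over a $1/(2k)$-net of the sphere in
each argument. We choose $W$ below.

\bigskip\noindent\textbf{A statistic whose mean is always small.}

Consider the three quantities
\[
A_1=M\|p\|^2,\qquad A_2=\|z\|^2/\rho^2,\qquad
A_3=\sqrt n\,\max|W(e_{i_1},\ldots,z,\ldots,e_{i_k})|,
\]
where the maximum is over the position of $z$ and the $k-1$ basis vectors.

If $Z$ and $Z'$ are independent means of $n$ vectors, then
$\langle Z,Z'\rangle$ has mean $\|z\|^2$ and variance at most
$2\|p\|\|z\|^2/n+\|p\|^2/n^2$. Ignoring the signs gives the same statement with
$p$ in place of $z$. By Chebyshev's inequality and $M\le n^2$, we can therefore
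estimate $A_i$, $i=1,2$, to within $A_i/2+6\sqrt{A_1}$ with probability at
least $3/4$. Each of the linear forms in $A_3$ can likewise be estimated to
within $2/\sqrt n$. Take medians of $L$ repetitions, and \emph{accept} if the
three resulting estimates are at most $8$. Apart from an event of negligible
probability, this test accepts when $\max_iA_i\le1$, and it rejects when
$\max_iA_i$ exceeds a suitable constant $C_0$.

Suppose $\max_iA_i\le C_0$. Then $W$ is bounded by a constant on all $k$-tuples
chosen from $e_1,\ldots,e_M,\sqrt nz$. For one occurrence of $z$ this is the
bound on $A_3$. For $l\ge2$ occurrences, (\ref{inj}) gives the bound
$CM^{1/2-l/4}$.

Let $Z_1,\ldots,Z_k$ be means of fresh samples of size $n$. Insert
$\sqrt nZ_l$ as the $l$-th argument, for $l=1,\ldots,k$ in turn. By Hoeffding's
inequality and a union bound over the remaining arguments, each insertion
multiplies the bound by at most $1+\sqrt L$, except with negligible
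probability. So with this exception
\[
|W(Z_1,\ldots,Z_k)|\le t_n:=CL^{k/2}n^{-k/2}.
\]
Also $|W(Z_1,\ldots,Z_k)|\le1$ always, and its mean is $W(z,\ldots,z)$.

Let $D$ be $W(Z_1,\ldots,Z_k)$ clipped to $[-t_n,t_n]$ if the test accepts, and
$0$ otherwise. It uses $n'=O(nL)$ draws. We have shown that
\begin{equation}
|D|\le t_n,\qquad |E_PD|\le Cb_n\quad\text{for every }P, \label{D1}
\end{equation}
and that
\begin{equation}
E_PD-W(z,\ldots,z)\ \text{ is negligible when }\max_iA_i\le1. \label{D2}
\end{equation}

\bigskip\noindent\textbf{The sign of the mean is hard to learn.}

Let $\sigma$ be uniform on $\{\pm1\}^M$ and let $\tau=\rho\sqrt M/2\le1/2$.
Define $P_\sigma(i,\pm)=(1\pm\tau\sigma_i)/(2M)$, so that $z=\tau\sigma/M$,
$A_1=1$ and $A_2=1/4$. The data are
\[
m=\lfloor nM^{1/2-1/k}\rfloor
\]
draws from $P_\sigma$. For the moment let $W$ be random too. Under
$\mathbb P_\pm$, given $\sigma$, its entries are independent of each other and
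of the data, with means $\pm\lambda\sigma_{i_1}\cdots\sigma_{i_k}$. Here
$\lambda^2=\delta M^{1-k}$ for a small constant $\delta$. Under $\mathbb P_0$
the means are zero.

By Hoeffding's inequality, with $\mathbb P_\pm$-probability tending to one we
have $A_3\le CM^{-1/4}\sqrt{\log M}$ and
$W(z,\ldots,z)=\pm(1+o(1))\lambda\tau^k$. Thus
\begin{equation}
\max_iA_i\le1,\qquad \pm W(z,\ldots,z)\ge2^{-k-1}\sqrt\delta\,b_n .
\label{planted}
\end{equation}

Let $\sigma'$ be a second draw from the posterior distribution of $\sigma$
given the data alone. Averaging over $W$ shows that the likelihood ratio of
$(W,\text{data})$ under $\mathbb P_\pm$ relative to $\mathbb P_0$ has second
moment
\begin{equation}
E\prod_{i_1,\ldots,i_k}\big(1+\lambda^2\sigma_{i_1}\sigma'_{i_1}\cdots
\sigma_{i_k}\sigma'_{i_k}\big)\le
E\exp\big(\lambda^2\langle\sigma,\sigma'\rangle^k\big). \label{chi}
\end{equation}
Condition on the numbers $N_i$ of draws with label $i$. The products
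$\sigma_i\sigma_i'$ are then independent. If $H_i$ is the sum of the signs
carrying label $i$, the posterior mean of $\sigma_i$ is
$\tanh(H_i\operatorname{artanh}\tau)$. Therefore
\[
0\le E\sigma_i\sigma_i'\le\min\{1,\,4\tau^2(N_i+N_i^2\tau^2)\}\le8N_i\tau^2 .
\]
So the conditional mean of $\langle\sigma,\sigma'\rangle$ is at most
$8m\tau^2\le2M^{1-1/k}$. The deviation $\Delta$ from this mean satisfies
$|\Delta|\le2M$ and $\Pr(|\Delta|>t)\le2e^{-t^2/(2M)}$. The exponent in
(\ref{chi}) is thus at most $C_k\delta(1+\Delta^2/M)$, and the second moment is
$1+O(\delta)$. The laws of $(W,\text{data})$ under $\mathbb P_\pm$ and
$\mathbb P_0$ are therefore within $O(\sqrt\delta)$ in total variation.

We now fix $W$. We require (\ref{inj}), and for each sign we require two more
properties. First, (\ref{planted}) has $\mathbb P_\pm$-probability at least
$0.9$ given $W$. Second, the $\mathbb P_\pm$-law of the data given $W$ is
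within $0.1$ in total variation of their $\mathbb P_0$-law. By Markov's
inequality each property fails with probability $O(\sqrt\delta)+o(1)$ under
$\mathbb P_\pm$, and hence under $\mathbb P_0$. For small $\delta$ and large
$n$, some $W$ meets all the requirements.

For this $W$, the two conditional laws of $\sigma$ are priors whose data
distributions are within $0.2$ of each other. Any guess of the sign is wrong
with probability at least $0.4$ under one of them. Hence it is wrong with
probability at least $0.3$ under some $P_\sigma$ that satisfies
(\ref{planted}).

\bigskip\noindent\textbf{Proof of Theorem \ref{converse}.}

First let $\gamma<1/2$. Then $\beta^*(\gamma)>1/2$, and increasing $\beta$ only
strengthens the statement, so we may assume $\gamma<\beta<\beta^*(\gamma)$.
Choose $\eps>0$ and $\alpha$ with
\[
\frac{\beta+\eps}{1+\kappa}<\alpha<\frac12 .
\]
Let $k\ge3$ attain the maximum in (\ref{kappa}), and put
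$\mu=2k\kappa/(k-2)\in(0,2]$. Then $m$ is of order $n^{1+\kappa}$, and
$M^{(k-2)/4}\le n^{\beta-\gamma}$.

For $n=n_j=2^j$, $j\ge j_0$, take disjoint copies of the block and let $\X$ be
their union. Let $D_j$ be the statistic $n^{-\beta-\eps}D/b_n$ of block $j$,
and let $n_j'$ be its sample size. By (\ref{D1}),
\[
|E_PD_j|\le Cn_j^{-\beta-\eps},\qquad |D_j|\le Cj^kn_j^{-\gamma-\eps}.
\]
Define $\theta(P)=\sum_jE_PD_j$. Let $T_l$ be the sum, over those $j$ with
$n_j'\le l$, of the average of $D_j$ over $\lfloor l/n_j'\rfloor$ disjoint
batches. Its bias is $O(l^{-\beta})$. Its standard deviation is at most
\[
C\sum_{j:\,n_j'\le l}(n_j')^{-\gamma-\eps/2}\,(n_j'/l)^{1/2}\le Cl^{-\gamma}.
\]
So (\ref{H}) holds with constant $V$. If $\gamma\ge0$ and $j_0$ is large, then
$|T_l|\le1$.

We prove (i) with $P$ confined to any non-empty set that is open in total
variation. For some finitely supported $P_0$ and some $\vartheta>0$, such a set
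contains all the mixtures $(1-\vartheta)P_0+\vartheta P_\sigma$. Take
$P_\sigma$ on a block $j$ that does not meet the support of $P_0$. Draws from
the mixture can be simulated from draws from $P_\sigma$. Mixing does not
increase any $A_i$, and it multiplies $W(z,\ldots,z)$ by $\vartheta^k$. The
other blocks contribute a known constant to $\theta$. By (\ref{D2}) and
(\ref{planted}), an estimate with error less than a small constant times
$n_j^{-\beta-\eps}$ reveals the sign. For large $j$ this exceeds
$m^{-\alpha}$, which proves (i).

For (ii), suppose $Y$ is unbiased with sample size $S$, and that
$E_P(Y^2+S)<\infty$ for every $P$. This expectation is a sum, over finite
sequences of draws, of non-negative multiples of their probabilities. It is
therefore lower semicontinuous in $P$. By Baire's theorem it is at most some
$C_1$ on a non-empty open set. On that set, average
$\lfloor m/(10C_1)\rfloor$ independent copies of $Y$, giving up if $m$ draws do
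not suffice. By the inequalities of Markov and Chebyshev, the error is
$O(m^{-1/2})$ with probability at least $0.8$. This contradicts the local form
of (i).

It remains to treat $\gamma=1/2$ and $\beta<1/2$. Choose $0<x<1/2$ with
$1/(2+4x)\ge\beta$. Construct $\theta$ and the $D_j$ as above for the exponents
$(1/2,\,1/2-x)$, which lie below the threshold. Then (i) and (ii) hold. Now
take $T_l$ to be the sum of the $U_l[D_j]$ over those $j$ with
$n_j^{1+2x}\le l$. Its bias is $O(l^{-\beta})$, and $|T_l|\le1$. By
(\ref{hoeff}) and Theorem \ref{ineq},
\[
l\var(U_l[D_j])\le(n_j')^2\|h_1\|^2+\frac{(n_j')^2}{l}\var(D_j)
\le Cn_j^{-\eps}.
\]
Summing the standard deviations gives $\sd(T_l)\le Cl^{-1/2}$, as required.
\qed

\section{Conclusion}

For estimators computed from independent draws, with error bounds of the form
(\ref{H}) over all distributions, the two exponents decide whether debiasing
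with finite variance and finite expected sample size can be guaranteed, except
on the curve $\beta=\beta^*(\gamma)$. Above the curve, subsample averaging
supplies the mean square convergence that random truncation needs, and the
unbiased estimator is asymptotically efficient. Below it, even estimation at
the Monte Carlo rate can be impossible. The constants in our proofs are large,
and the gain is in draws rather than arithmetic, so the method is aimed at
problems in which the draws are the scarce resource.

\begin{thebibliography}{99}

\bibitem{asi}Asi, H., Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A.
Stochastic bias-reduced gradient methods. arXiv:2106.09481 (2021)

\bibitem{bg}Blanchet, J. and Glynn, P. W. Unbiased Monte Carlo for optimization
and functions of expectations via multi-level randomization.
\textit{Proc.\ Winter Simulation Conference}, 3656--3667 (2015)

\bibitem{bgp}Blanchet, J., Glynn, P. W. and Pei, Y. Unbiased multilevel Monte
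Carlo: stochastic optimization, steady-state simulation, quantiles, and other
applications. arXiv:1904.09929 (2019)

\bibitem{by}B\"uhlmann, P. and Yu, B. Analyzing bagging.
\textit{Ann.\ Statist.} 30, 927--961 (2002)

\bibitem{cdvv}Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P.
Optimal algorithms for testing closeness of discrete distributions.
\textit{Proc.\ SODA}, 1193--1203 (2014)

\bibitem{ck}Chang, W. and Kuchibhotla, A. K. Sharp debiasing for smooth
functional estimation in Banach spaces. arXiv:2604.01470 (2026)

\bibitem{dsh}Derumigny, A. and Schmidt-Hieber, J. On lower bounds for the
bias-variance trade-off. \textit{Ann.\ Statist.} 51, 1510--1533 (2023)

\bibitem{gr}Glynn, P. W. and Rhee, C.-H. Exact estimation for Markov chain
equilibrium expectations. \textit{J.\ Appl.\ Probab.} 51A, 377--389 (2014)

\bibitem{halmos}Halmos, P. R. The theory of unbiased estimation.
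\textit{Ann.\ Math.\ Statist.} 17, 34--43 (1946)

\bibitem{hoeffding}Hoeffding, W. A class of statistics with asymptotically
normal distribution. \textit{Ann.\ Math.\ Statist.} 19, 293--325 (1948)

\bibitem{is}Ingster, Yu.\ I. and Suslina, I. A. \textit{Nonparametric
Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York (2003)

\bibitem{mcleish}McLeish, D. A general method for debiasing a Monte Carlo
estimator. \textit{Monte Carlo Methods Appl.} 17, 301--315 (2011); arXiv
preprint (2010)

\bibitem{mrz}Montanari, A., Reichman, D. and Zeitouni, O. On the limitation of
spectral methods: from the Gaussian hidden clique problem to rank one
perturbations of Gaussian tensors. \textit{IEEE Trans.\ Inform.\ Theory} 63,
1572--1579 (2017)

\bibitem{rg}Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root
convergence for SDE models. \textit{Operations Research} 63, 1026--1043 (2015)

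\bibitem{rs}Rigollet, P. and Stromme, A. J. On the sample complexity of
entropic optimal transport. \textit{Ann.\ Statist.} 53 (2025);
arXiv:2206.13472

\bibitem{ssss}Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K.
Learnability, stability and uniform convergence.
\textit{J.\ Mach.\ Learn.\ Res.} 11, 2635--2670 (2010)

\bibitem{vdv}van der Vaart, A. W. \textit{Asymptotic Statistics.} Cambridge
University Press (1998)

\bibitem{vihola}Vihola, M. Unbiased estimators and multilevel Monte Carlo.
\textit{Operations Research} 66, 448--462 (2018)

\bibitem{curv}\textit{Where curvature matters in adaptive estimation of nested
expectations.} Preprint, arXiv:2612.50848

\end{thebibliography}
\end{document}
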